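\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}

\title{A Short Proof of a Lyapunov Stability Criterion\\ for Smart Inverters Using Convexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Volt-Var and Volt-Watt control place smart inverters in a feedback loop with the distribution network. Saha et al.\ gave a sufficient condition for the stability of this loop that can be checked node by node. In this work their criterion is proved, with its original constant, from three scalar inequalities for one convex function. No eigenvalue or matrix norm is needed. The model is theirs: a balanced radial feeder with nonnegative line resistances and reactances, lossless DistFlow equations in the squared voltages, constant loads, and non-increasing Lipschitz control curves followed by first-order filters. When a fixed point satisfies the criterion, the proof gives exponential decay towards it from every initial state, for as long as the squared voltages stay nonnegative so that the model is defined. The proof also avoids a square-root estimate in the original argument that fails below the equilibrium voltage.
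\end{abstract}

\section*{Nomenclature}
\begin{tabular}{@{}ll@{}}
$\mathcal P_i$ & Lines on the path from the substation to node $i$\\
$r_e,\ x_e$ & Resistance and reactance of line $e$\\
$v_i,\ v_i^*$ & Voltage magnitude at node $i$ and its value at the fixed point\\
$\bm s,\ \bm s^*$ & Stacked real and reactive generation and its value at the fixed point\\
$\bm Z,\ \bm H$ & Network matrix $[\bm R\ \ \bm X]$ and its negative\\
$\rho_i$ & Sum of row $i$ of $\bm Z\bm Z^T$\\
$f_{p,i},\ f_{q,i}$ & Volt-Watt and Volt-Var curves at node $i$\\
$C_{p,i},\ C_{q,i}$ & Bounds on the slopes of these curves\\
$T_k$ & Filter time constant of component $k$ of $\bm s$
\end{tabular}

\section{Introduction}

\subsection{Motivation}
A smart inverter sets its power output from the voltage at its own terminal, but that output moves the voltages seen by other inverters. Stability is therefore a property of the whole feeder, while settings are chosen one device at a time. Saha, Arnold, Scaglione, Schweitzer, Roberts, Peisert and Johnson \cite[Theorem~1]{saha} connected the two for a lossless radial feeder with filtered, non-increasing Lipschitz control curves. Their theorem asserts that a fixed point is stable if
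\begin{equation}\label{eq:criterion}
C_{p,i}^2+C_{q,i}^2<\frac{2v_i^{*2}}{\rho_i}\qquad\text{at every node } i,
\end{equation}
where $\rho_i$ is the row sum that they denote by $r_i(\bm Z\bm Z^T)$. Since their local control policy is built on \eqref{eq:criterion}, it is useful to have a proof that can be checked quickly and in full.

\subsection{Related Literature}\label{sec:literature}
Many analyses of local voltage control simplify the DistFlow equations \cite{baran} until the voltage magnitude is affine in the injections. Work in \cite{farivar,zhou} studied discrete-time Volt-Var control in that setting. In \cite{zhou}, convergence follows from a singular value condition, which is then replaced by a condition on row sums. A row-sum condition also appears in \cite{singhal}, and a spectral norm condition for joint real and reactive power control appears in \cite{baker}. Among later studies of filtered inverters, \cite{arnold} uses the affine voltage model, and \cite{pantazis} applies the droop curve directly to the squared voltage. Neither has a square root in the feedback loop, whereas the model of \cite{saha} does.

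The closest work, and the only earlier proof of \eqref{eq:criterion} known to the author, is \cite{saha} itself. It differentiates a quadratic Lyapunov function, applies the Cauchy--Schwarz and Lipschitz inequalities, and replaces the square root by its tangent. It then converts an operator norm into the largest eigenvalue of a matrix product and bounds that eigenvalue by a cited row-sum theorem.

The tangent step needs repair. The inequality $\sqrt{a-x}-\sqrt a\le -x/(2\sqrt a)$ is applied inside a norm (equation (33) of the arXiv version). For $0<x\le a$ both sides are negative, so their absolute values are ordered the other way. A spare factor $\sqrt2$ later in that proof absorbs the error wherever $v_i\ge(\sqrt2-1)v_i^*$ for all $i$, so local stability survives. Decay on the whole domain cannot be obtained in this way: it requires the monotonicity of the control curves (Section~\ref{sec:monotone}), which that proof never uses.

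Several ideas used below are classical. Weighting each component of the Lyapunov function by its time constant is taken from \cite{saha}. The network inequality is the averaging argument of Schur's test \cite{schur}, with Jensen's inequality in place of Cauchy--Schwarz. Treating upward and downward deviations separately is familiar from small-gain theorems for monotone systems under negative feedback \cite{angeli,enciso}, and piecewise quadratic Lyapunov functions are a standard tool \cite{johansson}. No result from these papers is assumed.

\subsection{Contribution}
This work measures every deviation with the function $\phi(u)$ that equals $u^2$ for $u\ge0$ and $2u^2$ for $u<0$. The control curve, the square root and the network then each satisfy a one-line scalar inequality, and \eqref{eq:criterion} says that the product of the three constants is less than one. The operator norm, its conversion to an eigenvalue and the row-sum theorem all drop out. The only tool left is the convexity of $\phi$.

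Under the assumptions of Sections~\ref{sec:flow} and~\ref{sec:inverter}, the same lines give an explicit decay rate throughout the domain of the model and show that a fixed point satisfying \eqref{eq:criterion} is unique. The time constants may be any positive numbers, and no relation between resistances and reactances is required.

\subsection{Paper Organization}
Sections~\ref{sec:flow} and~\ref{sec:inverter} recall the network and inverter models. Section~\ref{sec:stability} states and proves the theorem. Section~\ref{sec:examples} explains two features of the statement through examples, and Section~\ref{sec:discussion} concludes.

\section{Linearized Branch Flow Equations}\label{sec:flow}
Consider a balanced radial feeder with nodes $1,\dots,n$ and a substation held at voltage $v_0$. Each line $e$ has $r_e\ge0$ and $x_e\ge0$. Node $j$ has constant demand $(p_j^c,q_j^c)$ and generation $(p_j,q_j)$. With losses neglected, a line carries the net demand downstream of it, and the drops in squared voltage add along each path \cite{baran}:
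\[
v_i^2=v_0^2-2\sum_{e\in\mathcal P_i}\ \sum_{j:\,e\in\mathcal P_j}\big[r_e(p_j^c-p_j)+x_e(q_j^c-q_j)\big].
\]
Define
\[
R_{ij}=-2\sum_{e\in\mathcal P_i\cap\mathcal P_j}r_e,\qquad
X_{ij}=-2\sum_{e\in\mathcal P_i\cap\mathcal P_j}x_e,\qquad
\bm Z=[\bm R\ \ \bm X],\qquad \bm H=-\bm Z .
\]
Stacking the generation as $\bm s=(p_1,\dots,p_n,q_1,\dots,q_n)^T$ and collecting the constant terms in $\bar{\bm v}^2$ gives the model of \cite{saha},
\begin{equation}\label{eq:flow}
\bm v^2=\bar{\bm v}^2-\bm Z\bm s=\bar{\bm v}^2+\bm H\bm s,\qquad H_{ik}\ge0 .
\end{equation}
Squares, square roots and inequalities of vectors are read entrywise.

The physical signs $r_e,x_e\ge0$ are implicit in \cite{saha}, whose row-sum eigenvalue bound is a fact about matrices with nonnegative entries. Criterion \eqref{eq:criterion} also presupposes $\rho_i>0$, which holds unless the whole path $\mathcal P_i$ has zero impedance.

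\section{Smart Inverter Models}\label{sec:inverter}

\subsection{Inverter modeling assumptions}
The two assumptions of \cite{saha} are kept:
\begin{description}
\item[A1:] Each curve $f_{p,i}$, $f_{q,i}$ is continuous, piecewise differentiable and non-increasing.
\item[A2:] Wherever the derivatives exist, $|f_{p,i}'|\le C_{p,i}$ and $|f_{q,i}'|\le C_{q,i}$.
\end{description}
Thus every chord of $f_{p,i}$ has slope in $[-C_{p,i},0]$, and every chord of $f_{q,i}$ has slope in $[-C_{q,i},0]$. A node without an inverter is assigned zero curves.

\subsection{Definitions}
Let $\bm f(\bm v)\in\mathbb R^{2n}$ list the set-points $f_{p,i}(v_i-v_{nom,i})$ and $f_{q,i}(v_i-v_{nom,i})$ in the same order as $\bm s$, where $v_{nom,i}$ is the nominal voltage. Let $\bm T$ be the diagonal matrix of time constants $T_k>0$, with extreme values $T_{\min}$ and $T_{\max}$. The closed loop is
\begin{equation}\label{eq:dynamics}
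\bm T\dot{\bm s}=\bm f(\bm v)-\bm s,\qquad \bm v=\sqrt{\bar{\bm v}^2+\bm H\bm s}.
\end{equation}
It is defined on $\mathcal D=\{\bm s:\bar{\bm v}^2+\bm H\bm s\ge\bm 0\}$. A fixed point is a state $\bm s^*\in\mathcal D$ whose voltage vector $\bm v^*$ satisfies $\bm f(\bm v^*)=\bm s^*$. The Euclidean norm is written $\|\cdot\|$.

\section{Stability Analysis}\label{sec:stability}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:dynamics} on the feeder of Section~\ref{sec:flow}, under A1 and A2. Let $\bm s^*$ be a fixed point that satisfies \eqref{eq:criterion}, so that
\[
\gamma=\max_i\frac{(C_{p,i}^2+C_{q,i}^2)\,\rho_i}{2v_i^{*2}}<1 .
\]
Then every solution, for as long as it remains in $\mathcal D$, satisfies
\begin{equation}\label{eq:decay}
\|\bm s(t)-\bm s^*\|^2\le\frac{2T_{\max}}{T_{\min}}\,e^{-(1-\gamma)t/T_{\max}}\,\|\bm s(0)-\bm s^*\|^2 .
\end{equation}
In particular, $\bm s^*$ is exponentially stable and is the only fixed point in $\mathcal D$.
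\end{theorem}

\begin{proof}
Put $\bm y=\bm s-\bm s^*$ and $\bm g=\bm f(\bm v)-\bm f(\bm v^*)$, so that $\bm T\dot{\bm y}=\bm g-\bm y$ and $\bm v^2-\bm v^{*2}=\bm H\bm y$. The function
\[
\phi(u)=\begin{cases}u^2,&u\ge0,\\ 2u^2,&u<0\end{cases}
\]
is convex and continuously differentiable, and $\phi(\lambda u)=\lambda^2\phi(u)$ for $\lambda\ge0$. Fix a node $i$.

\emph{Control curves.} By A1 and A2, the two entries $g_{p,i}$ and $g_{q,i}$ of $\bm g$ at this node are multiples of $v_i^*-v_i$, with factors in $[0,C_{p,i}]$ and $[0,C_{q,i}]$. Hence
\begin{equation}\label{eq:curve}
\phi(g_{p,i})+\phi(g_{q,i})\le(C_{p,i}^2+C_{q,i}^2)\,\phi(v_i^*-v_i).
\end{equation}

\emph{Square root.} Next,
\begin{equation}\label{eq:root}
2v_i^{*2}\,\phi(v_i^*-v_i)\le\phi(v_i^2-v_i^{*2}).
\end{equation}
Indeed, after cancelling $(v_i-v_i^*)^2$, this reads $4v_i^{*2}\le(v_i+v_i^*)^2$ when $v_i>v_i^*$, and $2v_i^{*2}\le2(v_i+v_i^*)^2$ when $0\le v_i<v_i^*$.

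\emph{Network.} Let $\sigma_k=\sum_jH_{jk}$, so that $\rho_i=\sum_kH_{ik}\sigma_k$. The weights $H_{ik}\sigma_k/\rho_i$ are nonnegative and sum to one. With $k$ running over the nonzero columns of $\bm H$, convexity gives
\begin{equation}\label{eq:network}
\phi(v_i^2-v_i^{*2})=\phi\Big(\sum_k\frac{H_{ik}\sigma_k}{\rho_i}\cdot\frac{\rho_iy_k}{\sigma_k}\Big)\le\rho_i\sum_k\frac{H_{ik}}{\sigma_k}\,\phi(y_k).
\end{equation}

Chain \eqref{eq:curve}--\eqref{eq:network} and sum over $i$. Since $\sum_iH_{ik}/\sigma_k=1$, the result is $\sum_k\phi(g_k)\le\gamma\sum_k\phi(y_k)$. Now take $J=\sum_kT_k\phi(y_k)$. A convex function lies above its tangents, so
\begin{equation}\label{eq:lyapunov}
\dot J=\sum_k\phi'(y_k)(g_k-y_k)\le\sum_k\big[\phi(g_k)-\phi(y_k)\big]\le-(1-\gamma)\sum_k\phi(y_k)\le-\frac{1-\gamma}{T_{\max}}\,J .
\end{equation}
Together with $T_{\min}\|\bm y\|^2\le J\le2T_{\max}\|\bm y\|^2$, this proves \eqref{eq:decay}.

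Finally, \eqref{eq:criterion} forces every $v_i^*>0$, so $\bm s^*$ is interior to $\mathcal D$. By \eqref{eq:decay}, solutions that start near $\bm s^*$ stay in a small ball around it and hence exist for all $t\ge0$. Any other fixed point would be a constant solution violating \eqref{eq:decay}.
\end{proof}

The remaining comments are not needed for the theorem. The weight $2$ in $\phi$ is dictated by the square root. With a weight $\beta>0$ on the negative half-line, the two cases of \eqref{eq:root} allow the leading constants $4/\beta$ and $\beta$. The smaller of these is largest at $\beta=2$, where it equals the constant in \eqref{eq:criterion}. The ordinary square, $\beta=1$, would give only half of that constant on $\mathcal D$.

If only local stability is wanted, $\phi(u)=u^2$ is enough. Then \eqref{eq:curve} needs no monotonicity, and \eqref{eq:root} can be replaced by the identity $(v_i+v_i^*)^2\phi(v_i^*-v_i)=\phi(v_i^2-v_i^{*2})$. Since $(v_i+v_i^*)^2\to4v_i^{*2}$ as $\bm s\to\bm s^*$, the proof gives local exponential stability even with $4$ in place of $2$ in \eqref{eq:criterion}. This constant is already latent in equation (34) of \cite{saha}.

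For that local statement, the signs of the line parameters can also be weakened to what the row-sum bound in \cite{saha} needs, namely that $\bm Z\bm Z^T$ has nonnegative entries (still with $\rho_i>0$). Put $u_i=(\bm Z\bm y)_i/\rho_i$ and $S=\sum_i\rho_iu_i^2$. From $2u_iu_j\le u_i^2+u_j^2$ it follows that $\|\bm Z^T\bm u\|^2\le S$, and so $0\le\|\bm y-\bm Z^T\bm u\|^2\le\|\bm y\|^2-S$. Thus $\sum_i(v_i^2-v_i^{*2})^2/\rho_i\le\|\bm y\|^2$, which is all that \eqref{eq:network} was used for.

\section{Analytical Examples}\label{sec:examples}
Both examples use one line with $r=x=1/2$, no load, and $v_0=v_{nom}=1$. Then $\bm H=[1\ \ 1]$, $\rho=2$ and $v^2=1+p+q$. In both, the origin is a fixed point with $v^*=1$, and \eqref{eq:criterion} reads $C_p^2+C_q^2<1$.

\subsection{Monotonicity Is Needed Away From the Fixed Point}\label{sec:monotone}
Take the increasing curves $f_p(u)=f_q(u)=0.6\,u$. They satisfy A2 and \eqref{eq:criterion}, since $C_p^2+C_q^2=0.72$. At $p=q=-0.48$ the voltage is $0.2$ and both set-points equal $-0.48$. This is a second fixed point, at which the derivative of any Lyapunov function vanishes. An argument that uses only the Lipschitz bounds therefore cannot prove decay throughout $\mathcal D$.

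\subsection{Solutions Can Leave the Domain of the Model}
Take $f_p=f_q=0$, $T_p=2$, $T_q=1$ and $(p,q)=(-8,8)$ at $t=0$. The expression for the squared voltage is $1-8e^{-t/2}+8e^{-t}$, which equals $1$ at $t=0$ and $-1$ at $t=2\ln2$. The restriction to $\mathcal D$ in Theorem~\ref{thm:main} thus comes from the model itself.

The restriction disappears if the model is continued by setting $v_i=0$ wherever $(\bar{\bm v}^2+\bm H\bm s)_i<0$. At such a node $(\bm H\bm y)_i<v_i^2-v_i^{*2}<0$, so the equality in \eqref{eq:network} becomes ``$\le$'' and the rest of the proof is unchanged. The continued vector field is continuous, and \eqref{eq:decay} then holds for every initial state in $\mathbb R^{2n}$ and all $t\ge0$.

\section{Discussion}\label{sec:discussion}
This work proved the stability criterion of \cite{saha} by following one convex function once around the feedback loop. A non-increasing control curve answers an under-voltage with a rise in generation and an over-voltage with a fall. The two worst-case chord slopes of the square root, $1/v_i^*$ below the fixed point and $1/(2v_i^*)$ above it, therefore enter through their product $1/(2v_i^{*2})$. This is the factor that appears in \eqref{eq:criterion}.

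As in \cite{saha}, the theorem takes a fixed point as given and treats constant loads and fixed control curves. It does not cover line losses, unbalanced feeders, transport delays, or the switching caused by updating the curves during operation.

\begin{thebibliography}{99}

\bibitem{saha}
S.~S. Saha, D.~Arnold, A.~Scaglione, E.~Schweitzer, C.~Roberts, S.~Peisert and N.~G. Johnson, ``Lyapunov stability of smart inverters using linearized DistFlow approximation,'' \emph{IET Renewable Power Generation}, 2021, doi:10.1049/rpg2.12009. Equation numbers refer to arXiv:2011.09620.

\bibitem{baran}
M.~E. Baran and F.~F. Wu, ``Network reconfiguration in distribution systems for loss reduction and load balancing,'' \emph{IEEE Trans. Power Delivery}, vol.~4, no.~2, pp.~1401--1407, 1989.

\bibitem{farivar}
M.~Farivar, L.~Chen and S.~Low, ``Equilibrium and dynamics of local voltage control in distribution systems,'' in \emph{Proc. IEEE Conference on Decision and Control}, 2013.

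\bibitem{zhou}
X.~Zhou, M.~Farivar, Z.~Liu, L.~Chen and S.~Low, ``Reverse and forward engineering of local voltage control in distribution networks,'' arXiv:1801.02015, 2018.

\bibitem{singhal}
A.~Singhal, V.~Ajjarapu, J.~C. Fuller and J.~Hansen, ``Real-time local Volt/VAR control under external disturbances with high PV penetration,'' arXiv:1710.02551, 2017.

\bibitem{baker}
K.~Baker, A.~Bernstein, E.~Dall'Anese and C.~Zhao, ``Network-cognizant voltage droop control for distribution grids,'' arXiv:1702.02969, 2017.

\bibitem{arnold}
D.~Arnold, S.~Saha, S.-T. Ngo, C.~Roberts, A.~Scaglione, N.~Johnson, S.~Peisert and D.~Pinney, ``Adaptive control of distributed energy resources for distribution grid voltage stability,'' arXiv:2202.05373, 2022.

\bibitem{pantazis}
G.~Pantazis and M.~Chong, ``Certificate-based synthesis of coordinated droop control for heterogeneous radial distribution networks,'' arXiv:2608.11141, 2026.

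\bibitem{schur}
I.~Schur, ``Bemerkungen zur Theorie der beschr\"ankten Bilinearformen mit unendlich vielen Ver\"anderlichen,'' \emph{J. Reine Angew. Math.}, vol.~140, pp.~1--28, 1911.

\bibitem{angeli}
D.~Angeli and E.~D. Sontag, ``Monotone control systems,'' \emph{IEEE Trans. Automatic Control}, vol.~48, no.~10, pp.~1684--1698, 2003.

\bibitem{enciso}
G.~A. Enciso, H.~L. Smith and E.~D. Sontag, ``Nonmonotone systems decomposable into monotone systems with negative feedback,'' \emph{J. Differential Equations}, vol.~224, pp.~205--227, 2006.

\bibitem{johansson}
M.~Johansson and A.~Rantzer, ``Computation of piecewise quadratic Lyapunov functions for hybrid systems,'' \emph{IEEE Trans. Automatic Control}, vol.~43, no.~4, pp.~555--559, 1998.

\end{thebibliography}
\end{document}
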